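# Debiased Inference for Many Regression Coefficients Based on Few Profile Refits

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals in high-dimensional regression are usually obtained by solving at least one auxiliary penalized regression for each coefficient of interest. Debiased profile $M$-estimation, for example, uses two constrained refits per coefficient. We ask how many refits are needed for $q$ coefficients. We propose perturbing a whole block of coefficients in a random direction and taking a Newton step on the covariates that the refits select. With $n$ observations, $p$ covariates and sparsity $s$, two refits in total give asymptotically linear estimators of $q=o\{n/(s\log p)^3\}$ coefficients. In general, about $1+q(s\log p)^2/n$ refits suffice, up to powers of $\log\log n$. We also prove a lower bound for every adaptive procedure that accesses the design through $K$ matrix–vector products. In the Gaussian linear model with $p\ge n^8$, the minimax error per coefficient is, up to logarithmic factors,
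$$
n^{-1/2}+\min\Big[\Big(\frac{s\log p}{n}\Big)^{1/2},\ \frac{s\log p}{n}\max\Big\{1,\frac{\min(q,n)}{K}\Big\}^{1/2}\Big].
$$
Thus, for $q\le n$, a cost proportional to $q$ is unavoidable at the boundary $s\log p\asymp\sqrt n$, and polynomially less suffices away from it.

## 1 Introduction

Penalized estimators in high-dimensional regression are too biased to serve as centers of confidence intervals. Debiasing corrects them with an estimated column of the inverse information matrix (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Ning and Liu, 2017). The statistical limits of this correction are well understood. The remaining bias has order $s\log p/n$, and this order cannot be improved in general (Ren et al., 2015; Cai and Guo, 2017).

Much less is known about the necessary computation. The methods above solve one convex program for each coefficient. Group methods solve a matrix-valued program, which again has one column per coefficient (Mitra and Zhang, 2016). A closed form is available when the covariates are uncorrelated (Banerjee et al., 2025). Recent refinements reduce the remainder or weaken tail assumptions (Chetverikov et al., 2026; Voltarelli and Oliveira, 2026), but retain the auxiliary programs.

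The debiased profile $M$-estimator (DPME) of Deng et al. (2025) builds the entire correction from one operation: hold the target parameter at a perturbed value and refit the rest. It uses two refits per coefficient, or order $q^2$ refits for a joint update of $q$ coefficients. Unlike a nodewise regression, however, a constrained refit is not attached to a particular coefficient, because the perturbation can point in any direction. This raises the question of how many coefficients one refit can debias.

We give three answers. First, in generalized linear models with a sparse inverse information matrix, $O(\log\log n)$ random refits debias a block of nearly $n/(s\log p)^2$ coefficients. No incoherence or minimum signal condition is required, and the model may be misspecified. Second, this block size is optimal up to logarithmic factors. We determine the minimax error as a function of the number of matrix–vector products with the design. To our knowledge, no such tradeoff was known for debiased inference. Third, in the linear model, refits can be shared even when the precision matrix is dense, at the price of a further factor $s\log p$.

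Several ingredients come from earlier work. Mishali and Eldar (2008) recover the joint support of sparse vectors from a random linear combination, and Spall (1992) perturbs all coordinates at once to approximate a gradient. Refitting on controls selected by an auxiliary regression is due to Belloni et al. (2014), and removing the penalty in stages to work such as Zhang (2010). Our key lemma combines the projection formula for the derivative of a Lasso fit (Tibshirani and Taylor, 2012) with integration by parts (Stein, 1981). Lower bounds for matrix–vector methods exist for eigenvectors, least squares and estimation of a whole parameter vector (Simchowitz et al., 2018; Braverman et al., 2020; Celentano et al., 2020). Ours uses sparse alternatives of the type in Ren et al. (2015) and Cai and Guo (2017). The difference is that our alternatives can be easy to detect from the full data, and must be hidden from adaptive queries.

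Section 2 presents the procedure and Section 3 its guarantees and the lower bound. Section 4 treats specific models, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methods

We observe $n$ independent copies of $Z=(X,Y)$, where $X\in\mathbb R^p$, $p\ge n$, and $n$ is even. Let $P$ and $\mathbb P_n$ denote expectation and the sample average. The true parameter $\beta_0$ maximizes $Pm(Z,\beta)$, where
$$
m(Z,\beta)=YX^\top\beta-\int_0^{X^\top\beta}\mu(t)\,dt
$$
for a known function $\mu$. The targets are the first $q$ coordinates of $\beta_0$, with $1\le q\le p$. Define
$$
\varepsilon=Y-\mu(X^\top\beta_0),\qquad \Sigma=P\{\mu'(X^\top\beta_0)XX^\top\},\qquad \Omega=\Sigma^{-1}=(\omega_1,\dots,\omega_p).
$$
Then $P(X\varepsilon)=0$. We seek estimators with the usual influence functions $\psi_j=\omega_j^\top X\varepsilon$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $e_j$ is a canonical vector. For an index set $B$, $v_B$ is the subvector of $v$, padded with zeros when convenient.

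Split the sample into halves with averages $\mathbb P^{(1)}$ and $\mathbb P^{(2)}$, as in Chernozhukov et al. (2018). Compute an initial estimator $\widehat\beta$ from the first half, and set
$$
H=\mathbb P^{(1)}\{\mu'(X^\top\widehat\beta)XX^\top\},\qquad S=\mathbb P^{(2)}[X\{Y-\mu(X^\top\widehat\beta)\}].
$$
For a block $G$ of targets, a set $A\supseteq G$ and a perturbation $u\in\mathbb R^G$, a *refit* is
$$
\widehat v(u)\in\operatorname*{arg\,min}_{v:\ v_G=u}\ \tfrac12v^\top Hv+\lambda\|v_{A^c}\|_1. \tag{1}
$$
This is one weighted Lasso regression. In the linear model with $A=G$, it is the constrained refit of DPME at $\beta_G=u$ with the response set to zero.

The gradient $g(u)=H\widehat v(u)$ is the same for all minimizers. It satisfies
$$
g_l=0\quad(l\in A\setminus G),\qquad |g_l|\le\lambda\ \text{ and }\ \widehat v_lg_l=-\lambda|\widehat v_l|\quad(l\notin A). \tag{2}
$$
As the covariates selected by the refit, we accept any measurably chosen set $B$ with
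$$
\{l\notin A:|g_l|=\lambda\}\subseteq B\subseteq\{l\notin A:|g_l|\ge\lambda/2\}. \tag{3}
$$
This tolerance allows (1) to be solved approximately. The coordinates of $u$ are always drawn independently from the density $\cos^2(\pi t/2)$ on $[-1,1]$, which has bounded support and finite Fisher information.

**Algorithm 1 (Block refitting).** The inputs are a block size $b$, a number of rounds $R$ and a penalty $\lambda$.

1. Compute $\widehat\beta$ and $S$. Partition the targets into $\lceil q/b\rceil$ blocks of size at most $b$.
2. For each block $G$, start from $A=G$ and repeat $R$ times: draw a new $u$, solve (1), and add to $A$ a set $B$ satisfying (3).
3. Using the final set $A$, update the block to $\widehat\beta_G+\{(H_{AA})^{-1}S_A\}_G$.
4. Exchange the halves and repeat. Average the two results to obtain $\widetilde\beta_1,\dots,\widetilde\beta_q$.

The algorithm uses $2R\lceil q/b\rceil$ refits, together with two initial fits and two linear solves per block. For $j\in G$, step 3 equals $\widehat\beta_j+\widehat\omega_j^\top S$, where $\widehat\omega_j=(H_{AA})^{-1}e_j$ is padded with zeros. The variance estimator $\widehat\sigma_j^2$ is $\mathbb P^{(2)}[\widehat\omega_j^\top X\{Y-\mu(X^\top\widehat\beta)\}]^2$, averaged over both orders of the halves. It needs no further refits.

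The saving comes from what is kept of each refit. DPME keeps the objective value, which informs one directional derivative. Algorithm 1 keeps the selected set, which determines the derivative of the refit in all $b$ directions.

## 3 Theoretical Properties

### 3.1 Estimation of the Debiasing Directions

We first treat $H$ as a fixed positive semidefinite matrix, so that only the perturbations are random. Write $H=W^\top W$, with columns $W_l$. Let
$$
T(u)=(A\setminus G)\cup\{l\notin A:|g_l(u)|=\lambda\},
$$
and let $\Pi(u)$ be the projection onto the orthogonal complement of $\{W_l:l\in T(u)\}$.

**Lemma 1.** *For every $z\in\mathbb R^p$ with $z_G=0$,*
$$
\big\|E\{W_G^\top\Pi(u)Wz\}\big\|\le\pi\lambda\|z_{A^c}\|_1 .
$$

Thus, once the selected covariates are projected out, all columns of the block are on average nearly orthogonal to every column outside it. The lemma holds for any design. To obtain accurate directions from few refits, we assume the following.

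**Condition 1.** The eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a fixed integer $M\ge2$.

**Condition 2.** Each of $\omega_1,\dots,\omega_q$ has at most $s$ nonzero entries.

These are the usual conditions for nodewise regression. The supports of the $\omega_j$ need not overlap, and their nonzero entries may be arbitrarily small.

**Theorem 1.** *Assume Conditions 1 and 2, and let $k=300M^4Rbs$. Suppose that, for some $0<\kappa\le1/(8M)$,*
$$
\|(H-\Sigma)_{BB}\|\le\kappa\quad\text{whenever }|B|\le4k, \tag{4}
$$
*and take $\lambda=M\kappa/\sqrt s$. Then every set $A$ in Algorithm 1 has at most $k$ elements. For every $j\le q$, we have $\|\widehat\omega_j\|\le2M$ and*
$$
E\|\widehat\omega_j-\omega_j\|^2\le C\kappa^{2-2^{1-R}},\qquad \Pr(\|\widehat\omega_j-\omega_j\|>C\kappa)\le\kappa^{-2}16^{-R},
$$
*where $C$ depends only on $M$.*

Lemma 1 and Theorem 1 are proved in Supplementary Materials A and B. Each round halves the gap between the exponent of $\kappa$ and 2, which is why $\log\log n$ rounds will suffice.

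### 3.2 Asymptotic Normality

Let $r_n=(s\log p/n)^{1/2}$. We add two conditions, with a fixed constant $M'$.

**Condition 3.** We have $0\le\mu'\le1$ and $|\mu''|\le1$. The variables $\varepsilon$ and $v^\top X$, for all unit vectors $v$, have sub-Gaussian norm at most $M'$.

**Condition 4.** With probability tending to one, $\|\widehat\beta-\beta_0\|\le M'r_n$ and $\mathbb P^{(1)}\{X^\top(\widehat\beta-\beta_0)\}^2\le(M'r_n)^2$. The same holds with the halves exchanged.

Condition 3 does not require a correct model for $E(Y\mid X)$. Condition 4 is the standard rate for an $s$-sparse $\beta_0$.

**Theorem 2.** *Assume Conditions 1–4 and $\kappa_n=(Rb)^{1/2}r_n\to0$. Let $\lambda=C_0(Rb\log p/n)^{1/2}$ for a sufficiently large constant $C_0$, and write $\widetilde\beta_j-\beta_{0j}=\mathbb P_n\psi_j+\mathrm{Rem}_j$.*

*(a) For each $j\le q$, $\mathrm{Rem}_j=O_p(r_n\kappa_n^{1-2^{-R}})$, with constants free of $j$. If $R\ge\log_2\log_2n$, this is $O_p\{(Rb)^{1/2}s\log p/n\}$.*

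*(b) If $R\ge\log p$, then $\max_{j\le q}|\mathrm{Rem}_j|=O_p\{(Rb)^{1/2}s\log p/n\}$.*

*(c) If the rate in (a) is $o(n^{-1/2})$ and $P\psi_j^2$ is bounded away from zero, then $\sqrt n(\widetilde\beta_j-\beta_{0j})/\widehat\sigma_j\to_dN(0,1)$.*

The proof is in Supplementary Material C. Two choices of $(R,b)$ give the counts in the abstract.

With $R=1$ and $b=q$, the remainder has order $q^{1/4}r_n^{3/2}$. Two refits therefore give valid intervals for each of the $q$ targets whenever $q(s\log p)^3=o(n)$.

Next, let $R=\lceil\log_2\log_2n\rceil$ and suppose $R(s\log p)^2=o(n)$. For any $\tau_n\to\infty$, the choice $b=\lceil n/\{\tau_nR(s\log p)^2\}\rceil$ makes each remainder $o_p(n^{-1/2})$. The number of refits is then at most
$$
2R+2\tau_nR^2\,\frac{q(s\log p)^2}{n}. \tag{5}
$$

### 3.3 Optimality

Let $\mathcal P$ be the class of centered Gaussian laws of $(Y,X)$ whose joint covariance has eigenvalues in $[1/M,M]$, and for which $\beta_0$ and every column of $\Omega$ have at most $s$ nonzero entries. Here $\mu(t)=t$. Write $\mathbf y$ for the response vector and $\mathbf X$ for the design matrix.

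A *$K$-product procedure* observes $\mathbf y$ and requests at most $K$ products of the form $\mathbf Xv$ or $\mathbf X^\top w$. It may choose each request using earlier answers, randomize, and do unlimited further computation. This covers gradient and conjugate gradient methods for any penalty. Define
$$
\mathcal R(K)=\inf\Big\{t:\ \sup_{P\in\mathcal P}\max_{j\le q}\Pr(|\widetilde\beta_j-\beta_{0j}|>t)\le\tfrac14\ \text{ for some $K$-product procedure}\Big\},
$$
$$
b_K=\max\{1,\min(q,n)/K\},\qquad \rho(K)=\min\big(r_n,\ b_K^{1/2}r_n^2\big).
$$

**Theorem 3.** *There are constants $c,C>0$, depending only on $M$, such that the following hold for all large $n$.*

*(a) If $p\ge n^8$, $s\ge2$ and $r_n\le1$, then for every $K\ge1$,*
$$
\mathcal R(K)\ge c\{n^{-1/2}+\rho(K)\}.
$$
*This remains true if all columns after the first $\min(q,n)$ are revealed at no cost.*

*(b) If $r_n^2\log n\le c$ and $K\ge C\log^2n$, then*
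$$
\mathcal R(K)\le C\{n^{-1/2}+\rho(K)\log^2n\}.
$$

The proof is in Supplementary Material D. As $K$ grows, $\rho(K)$ falls from the Lasso rate $r_n$ to the debiased rate $r_n^2$. Since $\sqrt n\,r_n\to\infty$, part (a) shows that root-$n$ accuracy for every target requires
$$
K\gtrsim\frac{\min(q,n)(s\log p)^2}{n}. \tag{6}
$$

For $q\le n$, the bound also applies to refits by arbitrary learners. A refit with all targets held at $\theta$ uses the target columns only through their product with $\theta$. It therefore costs one product, however the nuisance is fitted, and its score in $\theta$ costs one more. The refits (1), which leave the other blocks free, cost $O(\log n)$ products each under the conditions of Lemma 6. Hence (5) and (6) agree up to logarithmic factors. For $q>n$, part (b) is attained by computing $H$ from a subsample of the rows.

## 4 Case Studies

### 4.1 Linear and Logistic Models

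The linear link $\mu(t)=t$ and the logistic link $\mu(t)=e^t/(1+e^t)$ both satisfy the derivative bounds in Condition 3. For logistic regression, $|\varepsilon|\le1$. Rates of the form in Condition 4 are established for the Lasso by Bickel et al. (2009) and Negahban et al. (2012). For the class $\mathcal P$, we verify Condition 4 in Supplementary Material D.

For an illustration, let $\log p\asymp\log n$, $s\asymp n^{1/4}$ and $q\asymp n^{1/2}$. Nodewise regression and coordinatewise DPME use order $n^{1/2}$ penalized fits, whereas the count (5) is polylogarithmic. At the other extreme, if $s\log p\asymp\sqrt n$, $q\le n$ and $p\ge n^8$, then (6) requires order $q$ products in the linear model.

### 4.2 Linear Models Without a Sparse Precision Matrix

Lemma 1 does not use Condition 2, so refits can also be shared when $\Omega$ is dense. Let $Y=X^\top\beta_0+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2)$ independent of $X$. We use the full sample, with $W=\mathbf X/\sqrt n$.

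For a block $G$, perform $R$ independent refits, all with $A=G$, and set $Q=R^{-1}\sum_{t=1}^R\Pi(u_t)$. Define
$$
\widetilde\beta_G=\widehat\beta_G+(\mathbf X_G^\top Q\mathbf X_G)^{-1}\mathbf X_G^\top Q(\mathbf y-\mathbf X\widehat\beta).
$$

**Theorem 4.** *Assume Conditions 1 and 3, and suppose that $\Delta=\widehat\beta-\beta_0$ has the Lasso rates $\|\Delta\|+\|W\Delta\|=O_p(r_n)$ and $\|\Delta\|_1=O_p(\sqrt s\,r_n)$. Let $b\log p=o(n)$ and $\lambda=\tau_n(b\log p/n)^{1/2}$, where $\tau_n\to\infty$. Then*
$$
\widetilde\beta_G-\beta_{0,G}=\xi+\mathrm{Rem},\qquad \|\mathrm{Rem}\|=O_p\big(\tau_nb^{1/2}r_n^2+R^{-1/2}r_n\big).
$$
*Given $\mathbf X$ and the perturbations, $\xi$ is centered normal with covariance at most $\{1+o_p(1)\}\sigma^2\Omega_{GG}/n$. With probability tending to one, each of its variances is at least $\sigma^2/(2Mn)$.*

The proof is in Supplementary Material E. For slowly growing $\tau_n$, the remainder is $o_p(n^{-1/2})$ when $R\gg s\log p$ and $b\ll n/(s\log p)^2$. If $s\log p=o(\sqrt n)$, any number of refits of larger order than $s\log p+q(s\log p)^3/n$ therefore suffices. These refits are ordinary Lasso problems and can be run in parallel.

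## 5 Discussion

The sparsity condition $s\log p=o(\sqrt n)$ is usually read as a statement of when debiasing is possible. Our results show that the margin by which it holds also determines how much work can be shared: about $n/(s\log p)^2$ coefficients per refit, and no more than that per product when $q\le n$.

Theorem 3 counts matrix–vector products and is not a lower bound on running time. In arithmetic operations, Algorithm 1 debiases all $p$ coefficients at cost $np+p^2s^2$ up to logarithms, compared with $np^2$ for full-sample nodewise regression. Nodewise regression on a subsample of the rows reaches the same order. The gain specific to block refitting is in the number of fits and, for $q<n$, the number of products.

Unlike DPME, our procedure uses the gradient and curvature of the objective. The block size requires an upper bound on $s$, the constants are not optimized, and we report no numerical experiments. The condition $p\ge n^8$ comes from a union bound and can probably be weakened. We do not know whether the extra factor $s\log p$ in Section 4.2 is necessary.

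# Supplementary Material

Constants $c$ and $C$ depend only on $M$, $M'$ and, where relevant, $C_0$. They may change from line to line.

## A. Proof of Lemma 1

Let $w(u)=W\widehat v(u)$, so that $g(u)=W^\top w(u)$, and let
$$
\mathcal C=\{w:\ W_l^\top w=0\ \ (l\in A\setminus G),\quad |W_l^\top w|\le\lambda\ \ (l\notin A)\}.
$$
By (2), $w(u)\in\mathcal C$, and for every $w'\in\mathcal C$,
$$
\langle W_Gu-w(u),\,w'-w(u)\rangle=-\sum_{l\notin A}\big(\widehat v_lW_l^\top w'+\lambda|\widehat v_l|\big)\le0 .
$$
Thus $w(u)$ is the projection of $W_Gu$ onto $\mathcal C$. In particular, it is Lipschitz and almost everywhere differentiable.

Fix a point $u$ of differentiability and a direction $a\in\mathbb R^G$. For $l\in T(u)$, the function $W_l^\top w(\cdot)$ is either constant or has a global extremum at $u$. Hence $\partial_aw(u)$ is orthogonal to these columns.

For $u'$ near $u$, continuity and (2) show that $\widehat v(u')$ is supported on $G\cup T(u)$. Therefore $w(u')-W_Gu'$ lies in the span of the same columns, and so does $\partial_aw(u)-W_Ga$. Together these facts give
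$$
\partial_aw(u)=\Pi(u)W_Ga .
$$

Now put $\phi(u)=z^\top g(u)$. By (2), $|\phi|\le\lambda\|z_{A^c}\|_1$. The density of $u$ vanishes on the boundary of the cube, so integration by parts gives
$$
E\{z^\top W^\top\Pi(u)W_Ga\}=E\,\partial_a\phi(u)=\pi E\Big\{\phi(u)\sum_{j\in G}a_j\tan(\pi u_j/2)\Big\}.
$$
The tangents are independent, with mean zero and variance one. The right side is therefore at most $\pi\lambda\|z_{A^c}\|_1\|a\|$. Taking the supremum over unit vectors $a$ proves the lemma. ∎

## B. Proof of Theorem 1

Fix a block $G$, and let $F_0$ be the union of the supports of $\omega_j$, $j\in G$. Then $G\subseteq F_0$ and $|F_0|\le bs$. For $u\in[-1,1]^G$, define $v^*=\Omega_{\cdot G}(\Omega_{GG})^{-1}u$. This vector is supported on $F_0$ and satisfies
$$
v^*_G=u,\qquad(\Sigma v^*)_{G^c}=0,\qquad\|v^*\|^2\le Mv^{*\top}\Sigma v^*=Mu^\top(\Omega_{GG})^{-1}u\le M^2b .
$$
Put $\zeta=M\kappa\sqrt b=\lambda\sqrt{bs}$. The next lemma adapts standard Lasso arguments (Bickel et al., 2009).

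**Lemma 2.** *Under the assumptions of Theorem 1, suppose that $|A\cup F_0|\le k$. Then $\|\widehat v(u)-v^*\|\le4M\zeta$, and at most $256M^4bs$ indices $l\notin A$ have $|g_l(u)|\ge\lambda/2$.*

*Proof.* Let $F=A\cup F_0$ and $\nu(x)=\|x\|+\|x_{F^c}\|_1/\sqrt k$. Sort the entries of $x$ outside $F$ by decreasing magnitude, cut them into pieces of size $k$, and join $F$ to the first piece. Each piece has at most $2k$ entries, and the norms of the pieces sum to at most $\nu(x)$. Thus (4) gives
$$
|x^\top(H-\Sigma)x'|\le\kappa\,\nu(x)\nu(x')\quad\text{for all }x,x'. \tag{7}
$$

Write $\Delta=\widehat v-v^*$ and $\ell=\|\Delta_{F^c}\|_1/\sqrt k$. Since $\Delta_G=0$, we have $\Delta^\top\Sigma v^*=0$. By (2), $\Delta^\top g\le\zeta\|\Delta\|-\lambda\sqrt k\,\ell$, and $\lambda\sqrt k\ge3\zeta$. Hence
$$
0\le\Delta^\top H\Delta=\Delta^\top g-\Delta^\top(H-\Sigma)v^*\le\zeta\|\Delta\|-3\zeta\ell+\zeta(\|\Delta\|+\ell)=2\zeta(\|\Delta\|-\ell).
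$$
It follows that $\nu(\Delta)\le2\|\Delta\|$. By (7), $\Delta^\top H\Delta\ge(1/M-4\kappa)\|\Delta\|^2\ge\|\Delta\|^2/(2M)$. Thus $\|\Delta\|\le4M\zeta$.

Let $B\subseteq A^c$ have at most $k$ elements, and let $x$ be a unit vector supported on $B$. Then $\nu(x)\le2$ and $x^\top\Sigma v^*=0$, so
$$
x^\top g=x^\top H\Delta+x^\top Hv^*\le(M+4\kappa)\|\Delta\|+2\zeta\le8M^2\zeta .
$$
If $|g_l|\ge\lambda/2$ throughout $B$, this gives $|B|\le256M^4bs$. Since $256M^4bs<k$, there cannot be a larger set of such indices. ∎

Let $A_t$ be the set after $t$ rounds. By induction, for all perturbations and all $t\le R$,
$$
|A_t\cup F_0|\le bs+256M^4bs\,t\le k .
$$
On such sets, (4) places the eigenvalues of $H$ in $[1/(2M),2M]$. In particular, $\|\widehat\omega_j\|\le2M$.

Fix $j\in G$ and write $\omega=\omega_j$. The missed part $\delta_t=\|\omega_{A_t^c}\|$ is nonincreasing, with $\delta_0\le M$. Consider round $t+1$, and set $z=\omega_{G^c}$. We can write $\Pi(u)Wz=Wx$, where $x$ differs from $z$ only on $T(u)\subseteq A_{t+1}\setminus G$. Hence $x_G=0$ and $\|x\|\ge\delta_{t+1}$, and both $x$ and $\omega$ are supported on $A_{t+1}\cup F_0$.

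We have $W_G\omega_G=W\omega-Wz$ and $x^\top\Sigma\omega=x_j=0$. Therefore
$$
\begin{aligned}
-\omega_G^\top W_G^\top\Pi(u)Wz&=x^\top Hx-x^\top(H-\Sigma)\omega\\
&\ge\frac{\|x\|^2}{2M}-M\kappa\|x\|\ \ge\ \frac{\delta_{t+1}^2}{4M}-M^3\kappa^2 .
\end{aligned}
$$
Let $E_t$ denote expectation given the first $t$ rounds. By Lemma 1, $E_t$ of the left side is at most $M\pi\lambda\sqrt s\,\delta_t=\pi M^2\kappa\delta_t$. With $\eta=4\pi M^3\kappa$, we obtain
$$
E_t\delta_{t+1}^2\le\eta\delta_t+\eta^2. \tag{8}
$$

Put $y_t=E\delta_t^2/\eta^2$. Then $y_0\le\kappa^{-2}$ and $y_{t+1}\le y_t^{1/2}+1$, so $y_t\le4\kappa^{-2^{1-t}}$ by induction. Thus $E\delta_R^2\le C\kappa^{2-2^{1-R}}$.

If $\delta_t\ge32\eta$, the right side of (8) is at most $\delta_t^2/16$. By monotonicity, the expectation of $\delta_t^2\mathbf 1\{\delta_t\ge32\eta\}$ therefore falls by a factor of at least 16 in each round. Markov's inequality gives $\Pr(\delta_R\ge32\eta)\le\kappa^{-2}16^{-R}$.

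Finally, let $A=A_R$ and $x=\widehat\omega_j-\omega_A$. Since $x$ is supported on $A$, we have $x^\top H\widehat\omega_j=x_j=x^\top\Sigma\omega$. Hence
$$
\frac{\|x\|^2}{2M}\le x^\top Hx=x^\top(\Sigma-H)\omega+x^\top H\omega_{A^c}\le M\|x\|(\kappa+2\delta_R).
$$
So $\|\widehat\omega_j-\omega_j\|\le C(\kappa+\delta_R)$, and both bounds follow. ∎

## C. Proof of Theorem 2

We use two standard facts (Vershynin, 2018, Sections 2.8, 4.2 and 4.4). By Bernstein's inequality, an average of $n$ independent variables with sub-exponential norm at most one is within $C\{(t/n)^{1/2}+t/n\}$ of its mean with probability at least $1-2e^{-t}$. Also, the unit sphere of $\mathbb R^k$ has a net of at most $9^k$ points on which the maximum of $|v^\top Dv|$ is at least $\|D\|/2$, for every symmetric $D$.

**Lemma 3.** *Assume Conditions 3 and 4, and let $s\le k\le n/\log p$. With probability tending to one,*
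$$
\max_{|B|\le k}\|(H-\Sigma)_{BB}\|\le C(k\log p/n)^{1/2}.
$$
*For the linear link, neither Condition 4 nor $k\ge s$ is needed.*

*Proof.* Let $H_0$ be $H$ with $\beta_0$ in place of $\widehat\beta$. Bernstein's inequality and a union bound over at most $(9p)^k$ net points prove the claim for $H_0$. For the linear link, $H=H_0$.

For a unit vector $v$ and a set $I$ of observations, Markov's inequality gives
$$
\Pr\Big\{\sum_{i\in I}(X_i^\top v)^2>M'^2t\Big\}\le2^{|I|}e^{-t}.
$$
There are at most $(en/m)^m$ sets of size $m$. A union bound over these sets and the net shows that, with probability tending to one,
$$
\sum_{i\in I}(X_i^\top v)^2\le C\{k\log p+|I|\log(en/|I|)\}
$$
for all $I$ and all $k$-sparse unit vectors $v$.

Let $I_t$ contain the observations in the first half with $|X_i^\top(\widehat\beta-\beta_0)|>t$. By Condition 4, $|I_t|/n\le\min\{1,(M'r_n/t)^2\}$. We have $|\mu'(x)-\mu'(x')|\le\min(1,|x-x'|)$, and $x\log(e/x)\le2x^{3/4}$ on $(0,1]$. Hence
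$$
|v^\top(H-H_0)v|\le\frac2n\int_0^1\sum_{i\in I_t}(X_i^\top v)^2\,dt\le C\Big(\frac{k\log p}{n}+r_n\Big).
$$
This is at most $C(k\log p/n)^{1/2}$. ∎

**Lemma 4.** *Assume Conditions 1 and 3 and $r_n\le1$. Let $\widehat\beta$ and the $\widehat\omega_j$ be independent of the second half, with $\|\widehat\beta-\beta_0\|\le M'r_n$ and $\|\widehat\omega_j\|\le2M$. With conditional probability at least $1-2/p$, for all $j\le q$,*
$$
|\widehat\beta_j+\widehat\omega_j^\top S-\beta_{0j}-\mathbb P^{(2)}\psi_j|\le Cr_n(\|\widehat\omega_j-\omega_j\|+r_n).
$$

*Proof.* Let $\Delta=\widehat\beta-\beta_0$. The quantity inside the absolute value is $\Delta_j+\mathbb P^{(2)}h_j$, where
$$
h_j=(\widehat\omega_j-\omega_j)^\top X\varepsilon-\widehat\omega_j^\top X\{\mu(X^\top\widehat\beta)-\mu(X^\top\beta_0)\}.
$$
A Taylor expansion and $P(X\varepsilon)=0$ give
$$
\Delta_j+Ph_j=(\omega_j-\widehat\omega_j)^\top\Sigma\Delta+O(\|\Delta\|^2).
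$$
The sub-exponential norm of $h_j$ is at most $C(\|\widehat\omega_j-\omega_j\|+r_n)$. Bernstein's inequality with $t=2\log p$ bounds $|(\mathbb P^{(2)}-P)h_j|$ by $Cr_n$ times this norm. A union bound over $j$ completes the proof. ∎

To prove the theorem, take $\kappa=C_0\kappa_n/M$, so that $\lambda=M\kappa/\sqrt s$. For large $C_0$, Lemma 3 at sparsity $4k$ gives (4) with probability tending to one. Apply Theorem 1 conditionally on the first half, then Lemma 4, and average over the two orders of the halves.

The moment bound in Theorem 1 gives (a). For its second statement, $\kappa_n\ge n^{-1/2}$ implies $\kappa_n^{-2^{-R}}\le\sqrt2$ when $R\ge\log_2\log_2n$. The tail bound gives (b), because $q\kappa^{-2}16^{-R}\le p^{2-\log16}\to0$.

For (c), the assumed rate forces $\|\widehat\omega_j-\omega_j\|=o_p(1)$, so $\mathbb P^{(2)}h_j^2=o_p(1)$. Each half contributes $\mathbb P^{(2)}(\psi_j+h_j)^2$ to the variance estimator, and hence $\widehat\sigma_j^2-P\psi_j^2=o_p(1)$. The variable $\psi_j$ has bounded sub-exponential norm, so Lyapunov's theorem applies. ∎

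## D. Proof of Theorem 3

### D.1 A Uniform Bound for Mixture Likelihood Ratios

Assume the hypotheses of part (a), and let $d=s-1$ and $N=\lfloor(p-n)/d\rfloor$. Consider $d$ groups, each containing $N$ independent $N(0,I_n)$ vectors. An index $\iota$ chooses one vector from each group, and $z_\iota$ is the sum of the chosen vectors divided by $\sqrt d$. With $\varphi$ the normal density, define
$$
L(z;a,D)=\frac{\varphi(z;a,I-D)}{\varphi(z;0,I)},\qquad
\Psi=\Big\{(a,D):\ 0\preceq D\preceq\tfrac14I,\ \ \|a\|^2+\operatorname{tr}D\le\frac{d\log p}{100}\Big\}.
$$

**Lemma 5.** *With probability tending to one, $N^{-d}\sum_\iota L(z_\iota;a,D)\ge0.9$ for all $(a,D)\in\Psi$.*

Uniformity over $\Psi$ is what handles adaptive queries. The strategy of proving a very small failure probability and then taking a union bound resembles soft covering (Cuff, 2016).

*Proof.* First fix $(a,D)$. Let $\mathbb Q$ be the law of $(x_1,\dots,x_d)$ with density $L(d^{-1/2}\sum_tx_t;a,D)$ relative to the standard normal law. Factor this density as $\prod_t\ell_t(x_1,\dots,x_t)$, where $\ell_t$ is the conditional density ratio of $x_t$ given its predecessors.

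*Step 1: the factors are moderate.* The expectation $E_{\mathbb Q}\ell_t$ is the mean of one plus the chi-square divergence of that conditional law from $N(0,I)$. By convexity, it can only increase if we condition on all the other vectors.

In an eigenbasis of $D$, the $n$ coordinates are independent. Consider a coordinate with eigenvalue $\delta\le1/4$ and mean parameter $a_i$. Its $d$ entries have mean $a_i\mathbf 1/\sqrt d$ and covariance $I-\delta\mathbf 1\mathbf 1^\top/d$. Given the others, one entry has law $N(\xi,1-\epsilon)$, where
$$
\epsilon\le\frac{\delta}{(1-\delta)d}\le\frac{4\delta}{3d},\qquad \xi\sim N(a_i/\sqrt d,\,w),\qquad w=\epsilon-\frac\delta d\le\frac{\delta}{3d}.
$$
One plus its chi-square divergence is $(1-\epsilon^2)^{-1/2}\exp\{\xi^2/(1+\epsilon)\}$. The mean of this quantity is at most
$$
(1-\epsilon^2)^{-1/2}(1-2w)^{-1/2}\exp\Big\{\frac{a_i^2}{d(1-2w)}\Big\}\le\exp\Big\{\frac{2(a_i^2+\delta)}{d}\Big\}.
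$$
Multiplying over coordinates gives $E_{\mathbb Q}\ell_t\le p^{1/50}$. With $\Lambda=50d\,p^{1/50}$, it follows that $\mathbb Q(\max_t\ell_t>\Lambda)\le0.02$.

*Step 2: concentration, one group at a time.* Let $U_t=\prod_{i\le t}\ell_i\mathbf 1\{\ell_i\le\Lambda\}$, and let $V_t$ be the standard normal integral of $U_d$ over $x_{t+1},\dots,x_d$. Then $V_t\le U_t$, $V_0\ge0.98$ and $V_d\le L$. Write $\bar U_t$ and $\bar V_t$ for their averages over all choices from the first $t$ groups.

Given the first $t-1$ groups, each of $\bar U_t$ and $\bar V_t$ is an average of $N$ independent variables in $[0,\Lambda\bar U_{t-1}]$. The conditional mean of $\bar U_t$ is at most $\bar U_{t-1}$, and that of $\bar V_t$ equals $\bar V_{t-1}$. Put $\eta=1/(100d)$. By Hoeffding's inequality, outside an event of probability $2d\exp(-2N\eta^2/\Lambda^2)$, for all $t\le d$,
$$
\bar U_t\le(1+\eta)\bar U_{t-1},\qquad \bar V_t\ge\bar V_{t-1}-\eta\bar U_{t-1}.
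$$
Then $\bar U_t\le2$ and $\bar V_d\ge0.96$. Since $d\le n$ and $p\ge n^8$,
$$
N\eta^2/\Lambda^2\ge c\,p^{24/25}d^{-5}\ge c\,n^{2.6}.
$$

*Step 3: uniformity.* Since $d\log p\le n$, the convex set $\Psi$ lies in a Euclidean ball of radius $n$ and dimension at most $2n^2$. It has an $n^{-3}$-net with $\exp\{O(n^2\log n)\}$ points. With probability tending to one, Step 2 holds at all of them.

Also with probability tending to one, every vector in the groups has norm at most $4\sqrt n$, so $\|z_\iota\|\le4n$ for all $\iota$. On this event, $\log L(z_\iota;\cdot,\cdot)$ is $O(n^2)$-Lipschitz on $\Psi$. The average is therefore at least $0.96e^{-O(1/n)}$ throughout $\Psi$. ∎

### D.2 The Lower Bound

Let $P_0\in\mathcal P$ be the standard normal law, under which $\beta_0=0$. Put $q'=\min(q,n)$ and reveal all columns after the first $q'$. Every request then amounts to a product with the $n\times q'$ matrix of hidden columns $\mathbf x_1,\dots,\mathbf x_{q'}$. Let $\mathcal T$ consist of $\mathbf y$, the revealed columns, the random seed and all answers.

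*Step 1: some target column is poorly observed.* Let $P_{\rm r}$ and $P_{\rm l}$ project onto the spans of the right and left query vectors. Both have rank at most $K$.

Each answer is a linear function of the hidden matrix, chosen from earlier information. Successive Gaussian conditioning, as in Bolthausen (2014) and Bayati and Montanari (2011), gives its law under $P_0$. Given $\mathcal T$, it is its conditional mean plus $(I-P_{\rm l})\Xi(I-P_{\rm r})$, where $\Xi$ has independent standard normal entries. In particular,
$$
\mathbf x_j\mid\mathcal T\sim N(\bar x_j,\Gamma_j),\qquad \Gamma_j=\{1-(P_{\rm r})_{jj}\}(I-P_{\rm l}).
$$
We have $\operatorname{tr}(I-\Gamma_j)\le\min\{n,\ n(P_{\rm r})_{jj}+K\}$. Averaging over $j\le q'$ shows that some fixed $j$ satisfies
$$
E_0\|\bar x_j\|^2=E_0\operatorname{tr}(I-\Gamma_j)\le2n/b_K. \tag{9}
$$

*Step 2: the alternatives.* Form the $d$ groups of Lemma 5 from the revealed columns. Let $v_\iota$ have entries $d^{-1/2}$ on the columns chosen by $\iota$ and zero elsewhere, so that $z_\iota=\mathbf Xv_\iota$. With $c_0=1/12000$, set
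$$
\alpha^2=c_0r_n^2,\qquad\gamma^2=c_0\min(1,b_Kr_n^2).
$$
Under $P_\iota$, let $(Y,X)$ be centered normal with
$$
\operatorname{var}(Y)=1,\qquad\operatorname{cov}(X,Y)=\alpha v_\iota,\qquad\Sigma=I+\gamma(e_jv_\iota^\top+v_\iota e_j^\top).
$$
The joint covariance has eigenvalues $1$ and $1\pm(\alpha^2+\gamma^2)^{1/2}$. The matrix $\Omega$ differs from the identity only on an $s\times s$ block, and
$$
\beta_0=\alpha(v_\iota-\gamma e_j)/(1-\gamma^2).
$$
Thus $P_\iota\in\mathcal P$ and $|\beta_{0j}|\ge\alpha\gamma=c_0\rho(K)$.

*Step 3: the likelihood ratio of $\mathcal T$.* Under both $P_0$ and $P_\iota$, the response and the components of $X$ orthogonal to $v_\iota$ are independent standard normal variables. Given these, under $P_\iota$,
$$
z_\iota\sim N\{\alpha\mathbf y+\gamma\mathbf x_j,\ (1-\alpha^2-\gamma^2)I\}.
$$
The likelihood ratio of the full data is this density divided by $\varphi(z_\iota;0,I)$. The likelihood ratio of $\mathcal T$ is its conditional expectation given $\mathcal T$ under $P_0$. Only $\mathbf x_j$ has to be integrated out, and Gaussian convolution gives $L(z_\iota;a,D)$ with
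$$
a=\alpha\mathbf y+\gamma\bar x_j,\qquad D=\alpha^2I+\gamma^2(I-\Gamma_j).
$$
The pair $(a,D)$ does not depend on $\iota$, and $0\preceq D\preceq I/4$. By (9) and $E_0(\mathbf y^\top\bar x_j)=E_0(\mathbf y^\top\mathbf x_j)=0$,
$$
E_0(\|a\|^2+\operatorname{tr}D)\le6c_0s\log p\le12c_0d\log p .
$$
Markov's inequality gives $P_0\{(a,D)\in\Psi\}\ge0.9$.

*Step 4: conclusion.* Let $t=\alpha\gamma/3$ and $\mathcal E=\{|\widetilde\beta_j|\le t\}$. A procedure with error bound $t$ must have $P_0(\mathcal E)\ge3/4$. Lemma 5 then gives
$$
N^{-d}\sum_\iota P_\iota(\mathcal E)\ge0.9\{0.75-0.1-o(1)\}>\tfrac12 .
$$
On $\mathcal E$, the error under $P_\iota$ is at least $2t$, which is a contradiction. Hence $\mathcal R(K)\ge c_0\rho(K)/3$.

For the term $n^{-1/2}$, compare $P_0$ with the law that changes only $\operatorname{cov}(X_1,Y)$, to $1/(4\sqrt n)$. Then $\beta_{01}=1/(4\sqrt n)$, and the Kullback–Leibler divergence between the samples is at most $1/16$. Their total variation distance is below $1/4$, so $\mathcal R(K)\ge1/(12\sqrt n)$. This proves (a). ∎

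### D.3 The Upper Bound

The following solver is a greedy gradient method, in the spirit of Shalev-Shwartz et al. (2010).

**Lemma 6.** *Suppose that (1), with $u\in[-1,1]^G$, has a solution with at most $k$ nonzero entries, where $|G|\le k\le n$ and $\lambda\ge n^{-1/2}$. Let $t_n=\lceil C\log n\rceil$ with $C$ large. Suppose that $H_{BB}$ has eigenvalues in $[1/(2M),2M]$ whenever $|B|\le(t_n+2)k$. For large $n$, $O(\log n)$ products with $H$ yield a set satisfying (3) and an $O(k\log n)$-sparse vector within $1/n$ of that solution.*

*Proof.* Let $f$ be the objective in (1), and start from $v^0=(u,0)$. Let $v^{t+1}$ minimize
$$
f_t(v)=\tfrac12v^{t\top}Hv^t+(v-v^t)^\top Hv^t+M\|v-v^t\|^2+\lambda\|v_{A^c}\|_1
$$
over vectors with $v_G=u$ and at most $k$ nonzero entries outside the support of $v^t$. This separable problem needs one product, soft thresholding and sorting. The support grows by at most $k$ in each step, so $f(v^{t+1})\le f_t(v^{t+1})$.

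For $\vartheta=1/(4M^2)$, the point $v^t+\vartheta(\widehat v-v^t)$ is admissible. The lower eigenvalue bound and convexity of the penalty give
$$
f(v^{t+1})\le f(v^t)-\vartheta\{f(v^t)-f(\widehat v)\}+\Big(M\vartheta^2-\frac{\vartheta}{4M}\Big)\|\widehat v-v^t\|^2 .
$$
The last term is zero. The initial gap is at most $Mn$, so after $t_n$ steps it is at most $n^{-4}$.

Since $f(v)-f(\widehat v)\ge\frac12(v-\widehat v)^\top H(v-\widehat v)$ for feasible $v$, both $\|v^{t_n}-\widehat v\|$ and $\|Hv^{t_n}-g\|_\infty$ are $O(n^{-2})$. Selecting the indices $l\notin A$ with $|(Hv^{t_n})_l|\ge3\lambda/4$ gives (3). ∎

A product with $H$ costs two products with $\mathbf X$. By Lemma 3, the eigenvalue assumption of Lemma 6 holds with probability tending to one if $k\log n\log p\le cn$. All probability bounds below are uniform over $\mathcal P$.

*The initial estimator.* Apply Lemmas 2, 3 and 6 to the half-sample Gram matrix of $(Y,X)$. Take $G=A$ to be the coordinate of $Y$, with $u=1$, $R=b=1$, sparsity $s+1$ and $\kappa=Cr_n$. The corresponding column of the joint precision matrix is proportional to $(1,-\beta_0)$, so $v^*=(1,-\beta_0)$. With $O(\log n)$ products we obtain $\widehat\beta$ whose error has norm $O(r_n)$ and $O(s\log n)$ nonzero entries. The sparse eigenvalue bound then gives Condition 4.

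If $b_K^{1/2}r_n\log^2n\ge1$, then $r_n\le\rho(K)\log^2n$, and $\widehat\beta$ already attains (b). Otherwise $\rho(K)=b_K^{1/2}r_n^2$. Take $R=\lceil\log_2\log_2n\rceil$ and distinguish two cases.

*The case $q\le n$.* Run Algorithm 1 with $b=\lceil C_1b_KR\log n\rceil$. Then $\kappa_n^2\log n=O(R^2/\log^2n)\to0$, so Theorem 2 and Lemma 6 apply. The linear system in step 3 has condition number at most $4M^2$, and gradient descent solves it to relative error $n^{-4}$ with $O(\log n)$ products. This error is negligible, since $\|S_A\|\le\sqrt n\,\|S\|_\infty=O_p(\sqrt n)$.

The total number of products is $O\{R(1+q/b)\log n\}$. It is at most $K$ for large $C_1$, because $q/b_K\le K$ and $K\ge C\log^2n$. By Theorem 2(a), each error is $O_p(n^{-1/2}+r_n\kappa_n)$, and $r_n\kappa_n=O\{\rho(K)\log^2n\}$.

*The case $q>n$.* Read $n'=\lfloor n/(4b_K)\rfloor$ rows from each half through the products $\mathbf X^\top e_i$. This costs at most $K/2$. Form $H$ from these rows and use $b=1$, so that the refits need no further products. Lemma 3 at this sample size gives (4) with
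$$
\kappa=C(Rs\log p/n')^{1/2}=O\{(Rb_K)^{1/2}r_n\}=o(1).
$$
By Theorem 1 and Lemma 4, each error is $O_p\{n^{-1/2}+R^{1/2}\rho(K)\}$. This proves (b). ∎

## E. Proof of Theorem 4

Let $k=b+\lceil4M^2b/\lambda^2\rceil$. Then $k\log p=o(n)$, and Lemma 3 applied to the full sample gives
$$
\kappa:=\max_{|B|\le k}\|(H-\Sigma)_{BB}\|=o_p(1).
$$
We work on the event $\kappa\le1/(2M)$.

Comparing the objective in (1) with its value at $(u,0)$ gives $\|W\widehat v(u)\|^2\le2Mb$. For $B\subseteq T(u)$ with $|B|\le k$,
$$
\lambda^2|B|=\|W_B^\top W\widehat v(u)\|^2\le4M^2b .
$$
It follows that $|G\cup T(u)|\le k$.

For $a\in\mathbb R^G$, we can therefore write $\Pi(u)W_Ga=Wv$, where $v_G=a$ and $v$ is $k$-sparse. Then
$$
\|Wv\|^2\ge(1-M\kappa)v^\top\Sigma v\ge(1-M\kappa)\,a^\top(\Omega_{GG})^{-1}a .
$$
Thus $J=W_G^\top QW_G$ satisfies $J^{-1}\preceq\Omega_{GG}/(1-M\kappa)$.

Let $z=\Delta_{G^c}$ and let $\boldsymbol\varepsilon$ be the vector of errors. The estimation error is $\xi+\mathrm{Rem}$, with
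$$
\xi=n^{-1/2}J^{-1}W_G^\top Q\boldsymbol\varepsilon,\qquad\mathrm{Rem}=-J^{-1}W_G^\top QWz .
$$
The matrix $Q$ does not depend on $\boldsymbol\varepsilon$, and $Q^2\preceq Q$. Hence $\xi$ is conditionally normal with covariance at most $\sigma^2J^{-1}/n$. Each coordinate has the form $\xi_j=w^\top\boldsymbol\varepsilon$ with $w^\top\mathbf x_j=1$, so its variance is at least $\sigma^2/\|\mathbf x_j\|^2\ge\sigma^2/(2Mn)$.

Given the data, $W_G^\top QWz$ is an average of $R$ independent, identically distributed vectors. Each has norm at most
$$
\|W_G\|\big(\|W\Delta\|+\|W_G\|\,\|\Delta\|\big)=O_p(r_n).
$$
By Lemma 1, their mean has norm at most $\pi\lambda\|\Delta\|_1=O_p(\tau_nb^{1/2}r_n^2)$. Chebyshev's inequality and $\|J^{-1}\|\le2M$ give the stated bound on the remainder. ∎
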